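\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1]{\par\medskip\noindent{\bf Proof\ }[#1]\par\nopagebreak}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sdim}{\mathfrak{S}}
\newcommand{\Ok}{\Omega_{k,k}}
\newcommand{\Oz}{\widetilde{\Omega}_{k,k}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\trans}{^{\scriptscriptstyle\top}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\nmF}[1]{\|#1\|_{\mathrm{Fro}}}
\newcommand{\inr}[1]{\langle #1\rangle}
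\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Limits of nuclear norms for sparse matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The norms of \citet{ROV14} recover an $m\times m$ matrix of rank one, whose factors have $k$ nonzero entries of equal magnitude, from $O(k\log m)$ Gaussian measurements. The $\ell_1$ norm needs at least of the order of $k^2$. These authors conjectured that the cost grows linearly with the number of factors. Their norms belong to the family of nuclear (projective tensor) norms, which has one member for each pair of vector norms. We prove that no member of this family has linear, or even polynomial, growth. For every $\eps>0$ there is $\delta>0$ such that, for large $k$ and $m\geq k^{1+\eps}$, any nuclear norm with statistical dimension at most $k^{1+\delta}$ at these rank one matrices has statistical dimension at least $k^{2-\eps}$ at a linear combination of $k^{\eps}$ of them. The exponent $2$ is optimal, and nothing is assumed on the two vector norms. We also show that no nuclear norm adapts to an unknown block size.
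\end{abstract}

\section{Introduction}

Sparse principal component analysis, bilinear regression and the detection of overlapping communities all lead to matrices that are sums of a few outer products of sparse vectors. With $r$ terms and $k$ nonzero entries per vector, such a matrix is described by about $rk$ numbers and their positions, although it can have $rk^2$ nonzero entries. One would like a convex penalty whose statistical cost follows the first count.

Combining the usual penalties does not achieve this. \citet{Oymak15} proved that a weighted sum of the $\ell_1$ and trace norms needs, up to constants, as many measurements as the better of the two, and \citet{Kliesch19} studied weighted maxima of norms from the same point of view. Another approach is to penalize the factors. One picks a vector norm for the left factors and one for the right factors, and minimizes the total cost over all factorizations. The result is a \emph{nuclear norm} in the sense of \citet{Jameson87}, and such norms were proposed for structured factorization by \citet{Bach08} and \citet{Bach13}. The $\ell_1$ and trace norms are the two simplest examples.

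\citet{ROV14} showed that other nuclear norms do much better at rank one. Their $(k,q)$-trace norm and $(k,q)$-CUT norm have, for $q=k$, a statistical dimension $O(k\log m)$ at outer products of $k$-sparse vectors whose nonzero entries have equal magnitude. \citet{McRae23} later used the nuclear norm induced by $\nm{\cdot}_2+\nm{\cdot}_1/\sqrt k$ to obtain optimal sample complexities in sparse phase retrieval and single-component sparse PCA, with no condition on the magnitudes. All these guarantees concern one factor. For $r$ factors, \citet{ROV14} conjectured from simulations a statistical dimension $Cr k\log m$, with $C$ depending on the overlap of the supports. They suggested that further pairs of vector norms could be useful, and asked for procedures that adapt to the size of the blocks. Counting parameters does not contradict the conjecture: for instance, of the order of $rk\log(em/k)$ measurements determine a matrix of rank $r$ supported on an unknown $k\times k$ block \citep{Foucart20}.

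In this work, we show that the gain obtained at rank one cannot be kept for several factors, whatever the two vector norms. Any nuclear norm that is close to optimal for one factor needs $k^{2-\eps}$ measurements for some matrix with $k^\eps$ factors, which is about the cost of the $\ell_1$ norm. The obstruction is geometric and does not involve the difficulty of computing the norm. To our knowledge, no lower bound of this kind was known for general nuclear norms, or for the norm of \citet{McRae23}.

\subsection{Contributions and organization of the paper}

After recalling the definitions in Section~\ref{sec:norms}, we present the following results.
\begin{itemize}
\item {\bf A lower bound for several factors (Section~\ref{sec:several}).} Theorem~\ref{th:main} gives the bound $k^{2-\eps}$ for every nuclear norm that is nearly optimal at rank one. It also covers every norm, nuclear or not, that is within a small power of $k$ of the $(k,k)$-trace norm.
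\item {\bf A lower bound for unknown block sizes (Section~\ref{sec:adapt}).} A nuclear norm that does as well as the $\ell_1$ norm on a single entry cannot improve on both the $\ell_1$ and trace norms for $k\times k$ blocks, up to logarithmic factors.
\item {\bf A reduction to two specific norms (Section~\ref{sec:reduction}).} Good performance at rank one forces a nuclear norm to lie, in a suitable sense, between the $(k,k)$-trace norm and the $(k,k)$-CUT norm.
\item {\bf A construction (Section~\ref{sec:construction}).} We build a matrix with few sparse factors that has a large $(k,k)$-trace norm and is nevertheless very close to the unit ball of the $(k,k)$-CUT norm. It comes from an extremal problem on the hypercube, which we solve using complex hypercontractivity.
\end{itemize}
The proofs are given in the appendices.

\subsection{Notations}

Matrices are of size $m\times m$ unless stated otherwise, and $1\leq k\leq m$. We write $\inr{\cdot,\cdot}$ for the standard inner product, $\nmF{\cdot}$ for the Frobenius norm, $\nm{\cdot}_p$ for the entrywise $\ell_p$ norm, $x\circ x'$ for the entrywise product, and $\nu^*$ for the dual of a norm $\nu$. The matrix $G$ has i.i.d.\ $\mathcal N(0,1)$ entries. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

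The hypercube $\{\pm1\}^s$ carries the uniform probability measure, and $\nm{\cdot}_{L^p}$ denotes the associated norms. A function on it is expanded as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)$ is the product of the coordinates of $x$ indexed by $S$. Its degree is the largest $|S|$ with $\hat f(S)\neq0$. For a univariate polynomial $\phi$, we write $\phi_l$ for the coefficient of $t^l$ and $\phi_{\leq j}$ for the truncation of $\phi$ at degree $j$.

\section{Nuclear norms for sparse factorization}\label{sec:norms}

In this section we define the family of penalties that we study and the measure of performance used to compare them.

\begin{definition}[Nuclear norm]
The nuclear norm induced by two norms $\alpha$ and $\beta$ on $\RR^m$ is
\[
\nu(Z)=\inf\Big\{\sum_i\alpha(a_i)\beta(b_i)~:~Z=\sum_i a_ib_i\trans\Big\}.
\]
\end{definition}
It satisfies $\nu(ab\trans)=\alpha(a)\beta(b)$ and $\nu^*(Y)=\max\{a\trans Yb:\alpha(a)\leq1,\ \beta(b)\leq1\}$ \citep{Jameson87}.

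We call a vector \emph{flat} if it has exactly $k$ nonzero entries, all equal to $\pm1/\sqrt k$. A \emph{flat atom} is an outer product of two flat vectors. The convex hull of the flat vectors is the unit ball of
\[
\kappa_k(u)=\max\big(\sqrt k\,\nm{u}_\infty,\ \nm{u}_1/\sqrt k\big).
\]
The convex hull of the unit vectors with at most $k$ nonzero entries is the unit ball of the $k$-support norm $\theta_k$ of \citet{Argyriou12}, whose dual is $\theta_k^*(u)=\max_{|I|=k}\nm{u_I}_2$. The \emph{$(k,k)$-trace norm} $\Ok$ and the \emph{$(k,k)$-CUT norm} $\Oz$ of \citet{ROV14} are the nuclear norms induced by $(\theta_k,\theta_k)$ and $(\kappa_k,\kappa_k)$. The unit ball of $\Oz$ is the convex hull of the flat atoms, and $\nm{\cdot}_1/k\leq\Ok\leq\Oz$.

\begin{definition}[Statistical dimension]
Let $T_\nu(Z)$ be the closed cone generated by the matrices $H$ with $\nu(Z+H)\leq\nu(Z)$, and let $\Pi_{T_\nu(Z)}$ be the projection onto it. We set
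\[
\sdim(Z,\nu)=\E\,\nmF{\Pi_{T_\nu(Z)}(G)}^2 .
\]
We write $\sdim_{k,r}(\nu)$ for the supremum of $\sdim(Z,\nu)$ over the linear combinations $Z$ of at most $r$ flat atoms.
\end{definition}
The statistical dimension locates the number of Gaussian measurements at which minimizing $\nu$ starts to recover $Z$ \citep{Amelunxen14}. It is also the normalized risk of constrained denoising when the noise is small \citep{OymakHassibi16}. In this notation, \citet{ROV14} proved that $\sdim_{k,1}(\Ok)$ and $\sdim_{k,1}(\Oz)$ are $O(k\log m)$.

\begin{remark}\label{rem:four}
These two particular norms fail with four atoms, for a simple reason. Let $Z$ be the all-ones $2k\times2k$ block. It is a combination of four flat atoms. It is also a combination with positive weights of all the nonnegative flat atoms in the block, and these span the matrices supported on the block. Both norms therefore equal $\nm{\cdot}_1/k$ on such matrices near $Z$, so their tangent cones contain a subspace of dimension $4k^2-1$. This defect is due to the choice of vector norms: $Z$ has rank one and is handled well by the norm of \citet{McRae23}. Our question is whether some choice handles all matrices with few factors.
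\end{remark}

\section{Lower bounds on the statistical dimension of nuclear norms}\label{sec:lower}

In this section we state the two lower bounds, and then the lemmata that reduce the first one to a property of $\Ok$ and $\Oz$. The vector norms may depend on all the parameters. They need not be equal, smooth, or invariant under permutations or changes of sign.

\subsection{Matrices with several factors}\label{sec:several}

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\geq k_0$ and $m\geq k^{1+\eps}$. Suppose that either
\begin{enumerate}
\item $\nu$ is a nuclear norm with $\sdim_{k,1}(\nu)\leq k^{1+\delta}$, or
\item $\nu$ is any norm with $k^{-\delta}\,\Ok\leq\nu\leq\Oz$.
\end{enumerate}
Then some linear combination $Z$ of at most $k^\eps$ flat atoms satisfies
\[
\sdim(Z,\nu)\geq k^{2-\eps}.
\]
One can take $\delta=c\,\eps^6$ for an absolute constant $c>0$.
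\end{theorem}
The exponent $2$ cannot be increased, because the whole space has dimension about $k^{2+2\eps}$ when $m=\lceil k^{1+\eps}\rceil$. In that regime $\nu$ needs $m^{2-O(\eps)}$ measurements for a matrix that the trace norm recovers from $m^{1+O(\eps)}$. Table~\ref{tab:rates} summarizes the comparison.

After rescaling, the second case includes the norm of \citet{McRae23}, which is within constant factors of $\Ok$. It also includes the norms obtained by adding to $\Ok$ bounded multiples of the trace norm and of $\nm{\cdot}_1/k$.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
Matrix norm & one flat atom & $k^\eps$ flat atoms, worst case\\
\hline\hline
$\ell_1$ & $O(k^2\log m)$ & $O(k^{2+\eps}\log m)$\\
\hline
trace & $O(m)$ & $O(k^\eps m)$\\
\hline
$(k,k)$-trace, $(k,k)$-CUT & $O(k\log m)$ & $\geq k^{2}$\\
\hline
any nuclear norm as in Theorem~\ref{th:main} & $\leq k^{1+\delta}$ & $\geq k^{2-\eps}$\\
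\hline
\end{tabular}
\caption{Statistical dimensions for large $k$ and $m\geq k^{1+\eps}$. The first two rows are the standard bounds of \citet{CRPW12}. Linear growth in the number of atoms would give $O(k^{1+\eps}\log m)$ in the last column.}\label{tab:rates}
\end{table}

The atoms in Theorem~\ref{th:main} overlap. The next statement shows that this cannot be absorbed in a constant that grows polynomially with their number.

\begin{corollary}\label{cor:poly}
Let $C,p\geq1$. For all large $k$ and $m=k^2$, no nuclear norm satisfies $\sdim_{k,r}(\nu)\leq C\,r^p\,k\log^pm$ for all $r\geq1$.
\end{corollary}

\subsection{Blocks of unknown size}\label{sec:adapt}

We now consider one factor whose sparsity is unknown.

\begin{theorem}\label{th:adapt}
For every nuclear norm $\nu$, every $k\leq m$ and every matrix $A$ of rank one,
\[
\sdim_{k,1}(\nu)\geq\min\Big(\frac{m}{2\pi},\ \frac{k^2}{8\pi^2\,\sdim(A,\nu)}\Big).
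\]
\end{theorem}
Take for $A$ a matrix with one nonzero entry. If $\sdim(A,\nu)=O(\log m)$, as for the $\ell_1$ norm, then $\sdim_{k,1}(\nu)$ is at least of order $\min(m,k^2/\log m)$. The trace norm attains the first term and the $\ell_1$ norm the second, up to logarithmic factors.

\subsection{Reduction to the $(k,k)$-trace and $(k,k)$-CUT norms}\label{sec:reduction}

Rescaling $\alpha$ or $\beta$ does not change the tangent cones. We call a nuclear norm \emph{normalized} if the maxima of $\alpha$ and of $\beta$ over the flat vectors are both $1$. In that case $\alpha\leq\kappa_k$, $\beta\leq\kappa_k$ and $\nu\leq\Oz$. Good performance at rank one prevents the two unit balls from being large.

\begin{lemma}\label{lem:balls}
Let $\nu$ be a normalized nuclear norm with $\Sigma:=\sdim_{k,1}(\nu)<m/(2\pi)$, and let $g$ be a standard Gaussian vector. Then
\[
\max_{\alpha(u)\leq1}\nm{u}_2\leq\sqrt{4\pi\Sigma/k}\qquad\text{and}\qquad\E\,\alpha^*(g)\leq8\Sigma/\sqrt k ,
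\]
and the same holds for $\beta$.
\end{lemma}
The balls may still contain dense vectors, so $\nu$ need not be comparable to $\Ok$. A comparison does hold for the dual norms of low-rank matrices, after a change of signs.

\begin{lemma}\label{lem:signs}
Let $L\geq1$ and $m>2\pi Lk$, and let $\nu$ be a normalized nuclear norm with $\sdim_{k,1}(\nu)\leq Lk$. For every $Y$ of rank at most $k$ there are sign matrices $D_1,D_2$ such that
\[
\nu^*(D_1YD_2)\leq(64L)^2\,\Ok^*(Y).
\]
\end{lemma}
Finally, the statistical dimension is large at any matrix whose norm can be reduced substantially by a small perturbation.

\begin{lemma}\label{lem:criterion}
Let $\nu\leq\Oz$ be a norm. If $\Oz(X)\leq1$ and $\nu(Z)\geq2$, then
\[
\sdim(Z,\nu)\geq\frac{k}{\pi\big(\nmF{X-Z}+k^{-1/2}\big)^2}.
\]
\end{lemma}

\section{A matrix with few factors and an unstable norm}\label{sec:construction}

In this section we construct the matrices to which Lemmata~\ref{lem:signs} and~\ref{lem:criterion} are applied.

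\begin{proposition}\label{prop:construction}
Fix an integer $N\geq10^5$. For all large $k$ there are an integer $n$ with $k\leq n\leq k^{1+1/N}$ and matrices $X,Y,Z\in\RR^{n\times n}$ such that
\begin{enumerate}
\item $Z$ is a linear combination of at most $k^{4/N}$ flat atoms;
\item $\Oz(X)\leq1$ and $\nmF{X-Z}^2\leq k^{-1+5/N}$;
\item $\rank(Y)\leq k$, $\Ok^*(Y)\leq1$ and $\inr{Y,Z}\geq k^{1/(800N^6)}$.
\end{enumerate}
\end{proposition}
In words, $X$ is an average of atoms that splits into a low-rank part $Z$ and a very small remainder. Deleting the remainder multiplies the norm by a power of $k$, and $Y$ certifies this.

\subsection{An extremal problem on the hypercube}

After rescaling, the unit ball of $\kappa_k$ in dimension $2^hk$ consists of the functions with mean absolute value at most $1$ and maximum absolute value at most $2^h$. This suggests the following model, in which the dimension is free.

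\begin{definition}[Correlation polynomials]
For integers $h,s\geq1$, let $\cF_h^s$ be the set of functions $f:\{\pm1\}^s\to\RR$ with $\nm{f}_{L^1}\leq1$ and $\nm{f}_{L^\infty}\leq2^h$. Let $\cC_h$ be the convex hull of the polynomials
\[
\phi^{f,g}(t)=\sum_S\hat f(S)\,\hat g(S)\,t^{|S|},\qquad f,g\in\cF_h^s,\quad s\geq1 .
\]
Fix $j\geq1$. For $\ell\geq j$, a vector $(y_j,\dots,y_\ell)$ is an \emph{$(\ell,h)$-multiplier} if $\sum_{l=j}^\ell y_l\phi_l\leq1$ for all $\phi\in\cC_h$. We denote by $\Lambda(\ell,h)$ the largest value of $y_j$ among $(\ell,h)$-multipliers.
\end{definition}
By duality, $1/\Lambda(\ell,h)$ measures how large the coefficient of degree $j$ can be when the coefficients of degrees $j+1,\dots,\ell$ must vanish. The next lemma determines it up to a factor $C^j$.

\begin{lemma}\label{lem:extremal}
Let $1\leq j\leq\ell\leq\sqrt{hj}$ be integers.
\begin{enumerate}
\item The entries of an $(\ell,h)$-multiplier lie in $[-1,1]$.
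\item Some $\phi\in\cC_h$ has $\phi_j=1/(2\Lambda(\ell,h))$ and $\phi_l=0$ for $j<l\leq\ell$.
\item We have
\[
\Big(\frac{\ell}{13h}\Big)^j\leq\Lambda(\ell,h)\leq\Big(\frac{e\ell}{h}\Big)^j .
\]
\end{enumerate}
\end{lemma}

\subsection{From polynomials to matrices}

By Lemma~\ref{lem:extremal}, multiplying $\ell$ by a large constant multiplies $\Lambda$ by at least $e^j$. There are therefore two degrees $\ell<\ell'$, with ratio close to $1$ and both much larger than $j$, between which $\Lambda$ increases by a factor exponential in $j$. We take $j$ proportional to $\log k$, so that this factor is a power of $k$.

We then index rows and columns by random points of a hypercube $\{\pm1\}^d$. The matrix $X$ is obtained by applying the polynomial $\phi$ for degree $\ell$ to their normalized inner products, and $Z$ by applying $\phi_{\leq j}$. The gap in the coefficients of $\phi$ makes $X-Z$ small. The matrix $Y$ is the best multiplier for degree $\ell'$. We choose $d$ so that there are slightly fewer than $k$ monomials of degree at most $\ell'$, which is what allows $Y$ to remain a valid certificate on the sample.

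Two ingredients are borrowed from work on Grothendieck's inequality. Writing a power series in an inner product as an average of rank one kernels is the principle of the rounding of \citet{Krivine79}. Certificates that act as a scalar on each degree appear in the lower bound of Davie and of \citet{Reeds91}.

\section{Conclusion}

We showed that the improvement obtained by \citet{ROV14} for one sparse factor does not extend to $k^\eps$ factors for any nuclear norm, and that it requires tuning the norm to the size of the block. A convex penalty whose cost is linear in the number of factors for all matrices must therefore be sought outside this family, and far from the $(k,k)$-trace norm.

Theorem~\ref{th:main} is a worst-case and asymptotic statement, with a small $\delta$ and a very large $k_0$. It does not exclude linear growth for factors with little overlap. It also does not cover nuclear norms that are far from optimal at rank one, or all the more general factorization penalties of \citet{Haeffele20}. We do not know whether a bounded number of factors is already enough to defeat every nuclear norm.

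\begin{thebibliography}{99}\small

\bibitem[Amelunxen et~al.(2014)]{Amelunxen14}
D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3:224--294, 2014.

\bibitem[Argyriou et~al.(2012)]{Argyriou12}
A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Bach(2013)]{Bach13}
F.~Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

\bibitem[Bach et~al.(2008)]{Bach08}
F.~Bach, J.~Mairal and J.~Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

\bibitem[Beckner(1975)]{Beckner75}
W.~Beckner. Inequalities in Fourier analysis. \emph{Annals of Mathematics}, 102:159--182, 1975.

\bibitem[Bonami(1970)]{Bonami70}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20:335--402, 1970.

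\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chandrasekaran et~al.(2012)]{CRPW12}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12:805--849, 2012.

\bibitem[DeVore and Lorentz(1993)]{DL93}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Foucart et~al.(2020)]{Foucart20}
S.~Foucart, R.~Gribonval, L.~Jacques and H.~Rauhut. Jointly low-rank and bisparse recovery: questions and partial answers. \emph{Analysis and Applications}, 18:25--48, 2020.

\bibitem[Haeffele and Vidal(2020)]{Haeffele20}
B.~D. Haeffele and R.~Vidal. Structured low-rank matrix factorization: global optimality, algorithms, and applications. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 42, 2020.

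\bibitem[Jameson(1987)]{Jameson87}
G.~J.~O. Jameson. \emph{Summing and Nuclear Norms in Banach Space Theory}. Cambridge University Press, 1987.

\bibitem[Kliesch et~al.(2019)]{Kliesch19}
M.~Kliesch, S.~J. Szarek and P.~Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893, 2019.

\bibitem[Krivine(1979)]{Krivine79}
J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30, 1979.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[McRae et~al.(2023)]{McRae23}
A.~D. McRae, J.~Romberg and M.~A. Davenport. Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer. \emph{IEEE Transactions on Information Theory}, 69, 2023. arXiv:2111.04652.

\bibitem[O'Donnell(2014)]{ODonnell14}
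R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Oymak and Hassibi(2016)]{OymakHassibi16}
S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Foundations of Computational Mathematics}, 16:965--1029, 2016.

\bibitem[Oymak et~al.(2015)]{Oymak15}
S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Transactions on Information Theory}, 61:2886--2908, 2015.

\bibitem[Reeds(1991)]{Reeds91}
J.~A. Reeds. A new lower bound on the real Grothendieck constant. Manuscript, 1991.

\bibitem[Richard et~al.(2014)]{ROV14}
E.~Richard, G.~Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158, 2014.

\bibitem[Szarek(1976)]{Szarek76}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

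\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\end{thebibliography}

\appendix

\section{Proofs of results in Section~\ref{sec:lower}}

We use the following fact several times. If $H$ is a function of $G$ such that $\nu(Z+H)\leq\nu(Z)$ and $\nmF{H}\leq\eta$, then
\begin{equation}\label{eq:descent}
\E\inr{G,H}\leq\eta\,\sqrt{\sdim(Z,\nu)} .
\end{equation}
Indeed, $H$ lies in the convex cone $T_\nu(Z)$, so $\inr{G,H}\leq\nmF{\Pi_{T_\nu(Z)}(G)}\nmF{H}$, and Jensen's inequality applies.

\begin{proof}{Lemma~\ref{lem:balls}}
Since $\nu$ is normalized, some flat atom $A_0$ has $\nu(A_0)=1$. Let $\rho\geq1$ be the Euclidean radius of the unit ball of $\alpha$, and let $u_0$ be a unit vector with $\alpha(u_0)=1/\rho$.

Put $s=\min(m,\lfloor\rho^2k\rfloor)\geq k$. Let $v$ have entries $\sign((G\trans u_0)_i)/\sqrt s$ for $i\leq s$, and $0$ otherwise. Then $\beta(v)\leq\kappa_k(v)=\sqrt{s/k}\leq\rho$, so $\nu(u_0v\trans)\leq1$. Applying \eqref{eq:descent} at $A_0$ with $H=u_0v\trans-A_0$ gives $\sqrt{2s/\pi}\leq2\sqrt\Sigma$. Hence $s\leq2\pi\Sigma<m$. It follows that $s=\lfloor\rho^2k\rfloor\geq\rho^2k/2$, which is the first bound.

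Next, fix a flat vector $b$ and let $u$ maximize $u\trans Gb$ subject to $\alpha(u)\leq1$. Applying \eqref{eq:descent} with $H=ub\trans/\rho-A_0$ gives $\E\,\alpha^*(g)\leq2\rho\sqrt\Sigma\leq8\Sigma/\sqrt k$. The bounds for $\beta$ follow by transposition.
\end{proof}

\begin{proof}{Lemma~\ref{lem:signs}}
Let $V\subset\RR^m$ be a subspace of dimension at most $k$. We first show that some sign matrix $D$ satisfies
\begin{equation}\label{eq:subspace}
\alpha^*(Dw)\leq64L\,\theta_k^*(w)\qquad\text{for all }w\in V.
\end{equation}
By Lemma~\ref{lem:balls}, we have $\alpha^*\leq4L\nm{\cdot}_2$ and $\E\,\alpha^*(g)\leq8L\sqrt k$. Let $\sigma$ be a vector of independent uniform signs, and fix $w$ with $\theta_k^*(w)=1$. Write $w=w'+w''$, where $w'$ keeps the $k$ entries of largest magnitude. Then $\nm{w'}_2=1$ and $\nm{w''}_\infty\leq1/\sqrt k$, and in particular $\alpha^*(\sigma\circ w')\leq4L$.

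The contraction principle and the comparison of Rademacher and Gaussian averages \citep[Section~4.2]{LT91} give
\[
\E\,\alpha^*(\sigma\circ w'')\leq k^{-1/2}\,\E\,\alpha^*(\sigma)\leq\sqrt{\pi/(2k)}\ \E\,\alpha^*(g)\leq12L .
\]
A convex $\lambda$-Lipschitz function of $\sigma$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8\lambda^2)}$ \citep[Theorem~6.10]{BLM13}. With $\lambda=4L/\sqrt k$ and $t=16L$, we obtain
\[
\PP\big(\alpha^*(\sigma\circ w)>32L\big)\leq e^{-2k}.
\]
The unit sphere of $(V,\theta_k^*)$ has a $\frac12$-net with at most $5^k<e^{2k}$ points, so one choice of $\sigma$ gives the bound $32L$ on the whole net. The supremum $\mu$ of $\alpha^*(\sigma\circ w)$ over the sphere then satisfies $\mu\leq32L+\mu/2$. This proves \eqref{eq:subspace}.

Choose $D_1$ in this way for $\alpha$ and the column space of $Y$, and $D_2$ for $\beta$ and the row space of $Y$. If $\beta(v)\leq1$, then
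\begin{align*}
\alpha^*(D_1YD_2v)&\leq64L\max_{\theta_k(a)\leq1}a\trans YD_2v\leq64L\max_{\theta_k(a)\leq1}\beta^*(D_2Y\trans a)\\
&\leq(64L)^2\max_{\theta_k(a)\leq1}\theta_k^*(Y\trans a)=(64L)^2\,\Ok^*(Y).
\end{align*}
Taking the supremum over $v$ concludes the proof.
\end{proof}

\begin{proof}{Lemma~\ref{lem:criterion}}
Let $B$ have entries $\sign(G_{ii'})/(\sqrt2\,k^{3/2})$ for $i,i'\leq k$, and $0$ elsewhere. Khintchine's inequality states that $\E|\inr{w,\sigma}|\geq\nm{w}_2/\sqrt2$ for independent uniform signs $\sigma$ \citep{Szarek76}. Thus, for any matrix $Y$,
\[
\Oz^*(Y)\geq\frac1k\,\E_\sigma\sum_{i\leq k}\Big|\sum_{i'\leq k}Y_{ii'}\sigma_{i'}\Big|
\geq\frac{1}{\sqrt2\,k^{3/2}}\sum_{i,i'\leq k}|Y_{ii'}|\geq\inr{Y,B}.
\]
Hence $\Oz(B)\leq1$ and $\nu(X+B)\leq2\leq\nu(Z)$. Moreover $\E\inr{G,B}=\sqrt{k/\pi}$ and $\nmF{B}\leq k^{-1/2}$. It remains to apply \eqref{eq:descent} with $H=X+B-Z$.
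\end{proof}

\begin{proof}{Theorem~\ref{th:main}}
Let $N=\lceil10^5/\eps\rceil$ and $\delta=1/(2400N^6)$. Take $X,Y,Z$ from Proposition~\ref{prop:construction} and pad them with zeros to size $m\times m$, which preserves their properties. In particular $\inr{Y,Z}\geq k^{3\delta}$.

In the first case, normalize $\nu$ and apply Lemma~\ref{lem:signs} with $L=k^\delta$. This is allowed because $m>2\pi k^{1+\delta}$ for large $k$. Multiply $X$, $Y$ and $Z$ by $D_1$ on the left and by $D_2$ on the right. Their properties are again preserved, and now $\nu^*(Y)\leq64^2k^{2\delta}$. In the second case, $\nu^*(Y)\leq k^\delta\,\Ok^*(Y)\leq k^\delta$ directly.

In both cases $\nu\leq\Oz$, and $\nu(Z)\geq\inr{Y,Z}/\nu^*(Y)\geq2$ for large $k$. Lemma~\ref{lem:criterion} gives
\[
\sdim(Z,\nu)\geq\frac{k^{2-5/N}}{4\pi}\geq k^{2-\eps}
\]
for large $k$.
\end{proof}

\begin{proof}{Corollary~\ref{cor:poly}}
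Take $\eps=1/(p+2)$. For large $k$, the assumed bound at $r=1$ puts $\nu$ in the first case of Theorem~\ref{th:main}. The bound at $r=\lfloor k^\eps\rfloor$ then gives $k^{2-\eps}\leq Ck^{1+p\eps}\log^pm=Ck^{2-2\eps}\log^pm$, which is false for large $k$.
\end{proof}

\begin{proof}{Theorem~\ref{th:adapt}}
Normalize $\nu$ and assume that $\Sigma=\sdim_{k,1}(\nu)<m/(2\pi)$. We may take $A=ab\trans$ with unit vectors $a$ and $b$. Put $\rho=\sqrt{4\pi\Sigma/k}$. By Lemma~\ref{lem:balls}, $\rho\geq1$ and $\beta(b)\geq1/\rho$. Let $v$ be the flat vector supported on the first $k$ coordinates that has the signs of $G\trans a$. Then $\nu(av\trans/\rho)\leq\alpha(a)/\rho\leq\nu(A)$. Applying \eqref{eq:descent} with $H=av\trans/\rho-A$ gives
\[
\sdim(A,\nu)\geq\frac{k}{2\pi\rho^2}=\frac{k^2}{8\pi^2\Sigma},
\]
as required.
\end{proof}

\section{The extremal problem (proof of Lemma~\ref{lem:extremal})}

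We start with three bounds on correlation polynomials. The last one says that they grow much more slowly along the imaginary axis than along the real axis.

\begin{lemma}\label{lem:growth}
For $\phi\in\cC_h$ and $0\leq x\leq1$,
\[
\sum_l|\phi_l|\leq2^h,\qquad\sum_l|\phi_l|\,x^l\leq e^{2hx},\qquad|\phi(\pm\ii x)|\leq e^{2hx^2}.
\]
\end{lemma}

\begin{proof}{Lemma~\ref{lem:growth}}
By convexity we may assume that $\phi=\phi^{f,g}$, and by continuity that $x>0$. For $f\in\cF_h^s$ and $p\geq1$ we have $\E|f|^p\leq2^{h(p-1)}$. Hence $\nm{f}_{L^2}^2\leq2^h$, and the first bound follows from the Cauchy--Schwarz inequality. We also get $\nm{f}_{L^p}\leq e^{h(p-1)}$.

Let $U_\omega f=\sum_S\omega^{|S|}\hat f(S)\chi_S$. For $1<p\leq2$, the real and imaginary hypercontractive inequalities on the hypercube \citep{Bonami70,Beckner75} state that
\[
\nm{U_{\sqrt{p-1}}f}_{L^2}\leq\nm{f}_{L^p}\qquad\text{and}\qquad\nm{U_{\ii\sqrt{p-1}}f}_{L^{p/(p-1)}}\leq\nm{f}_{L^p}.
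\]
The first one, with $p=1+x$, gives
\[
\sum_l|\phi_l|x^l\leq\nm{U_{\sqrt x}f}_{L^2}\nm{U_{\sqrt x}g}_{L^2}\leq e^{2hx}.
\]
The second one, with $p=1+x^2$, and H\"older's inequality give
\[
|\phi(\ii x)|=|\E[g\,U_{\ii x}f]|\leq\nm{g}_{L^p}\nm{f}_{L^p}\leq e^{2hx^2}.
\]
Finally, $\phi(-\ii x)$ is the complex conjugate of $\phi(\ii x)$.
\end{proof}

We also need two classical facts on polynomials \citep[see][]{DL93}. By Bernstein's inequality, a polynomial $P$ of degree at most $\ell$ that is bounded by $1$ on $[-1,1]$ satisfies
\begin{equation}\label{eq:bernstein}
|P(z)|\leq\big(|z|+\sqrt{1+|z|^2}\big)^\ell\leq e^{\ell|z|}\qquad\text{for all }z\in\mathbb C .
\end{equation}
By Chebyshev's theorem, a monic polynomial of degree $j\geq1$, with real or complex coefficients, has modulus at least $2(\tau/2)^j$ somewhere on $[-\tau,\tau]$.

\begin{proof}{Lemma~\ref{lem:extremal}}
Write $\Lambda=\Lambda(\ell,h)$, and let $\mathcal B$ be the set of vectors $(\phi_j,\dots,\phi_\ell)$ with $\phi\in\cC_h$. It is convex, symmetric and bounded. Taking $f=g=\chi_S$ shows that it contains the standard basis vectors, which proves the first claim. The multipliers form the polar of $\mathcal B$, so $\Lambda$ is the gauge of $\mathcal B$ at $(1,0,\dots,0)$. Thus for every $0<c<1/\Lambda$ there is $\phi\in\cC_h$ with
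\begin{equation}\label{eq:gap}
\phi_j=c\qquad\text{and}\qquad\phi_l=0\quad\text{for }j<l\leq\ell .
\end{equation}
This proves the second claim.

For the upper bound on $\Lambda$, note that $j\leq\ell\leq h$. For $\lambda\in[-1,1]$, the functions $\prod_{i\leq h}(1+x_i)$ and $\prod_{i\leq h}(1+\lambda x_i)$ belong to $\cF_h^h$, and their correlation polynomial is $(1+\lambda t)^h$. If $y$ is a multiplier, the polynomial $P(\lambda)=\sum_{l=j}^\ell y_l\binom hl\lambda^l$ is therefore bounded by $1$ on $[-1,1]$. By \eqref{eq:bernstein} and Cauchy's estimate on the circle of radius $j/\ell$,
\[
|y_j|\binom hj\leq(e\ell/j)^j .
\]
Since $\binom hj\geq(h/j)^j$, we get $\Lambda\leq(e\ell/h)^j$.

For the lower bound, let $\phi$ satisfy \eqref{eq:gap} and put $\tau=\ell/(6h)$, so that $e\tau\leq1$. For $|x|\leq\tau$, Lemma~\ref{lem:growth} gives
\[
\Big|\sum_{l>\ell}\phi_l(\ii x)^l\Big|\leq e^{-\ell}\sum_l|\phi_l|(e\tau)^l\leq e^{-\ell+2eh\tau}\leq1
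\qquad\text{and}\qquad
|\phi(\ii x)|\leq e^{\ell^2/(18h)}\leq e^{j/18}.
\]
So the polynomial $x\mapsto\phi_{\leq j}(\ii x)$ has modulus at most $2e^{j/18}$ on $[-\tau,\tau]$. Its leading coefficient has modulus $c$, and Chebyshev's theorem gives $c\leq(2e^{1/18}/\tau)^j\leq(13h/\ell)^j$. Letting $c$ tend to $1/\Lambda$ concludes the proof.
\end{proof}

\section{The construction (proof of Proposition~\ref{prop:construction})}

We choose the parameters in Section~\ref{sec:parameters}, prove a uniform sampling bound in Section~\ref{sec:sampling}, and check the three properties in Section~\ref{sec:check}. Throughout, $N\geq10^5$ is fixed and $k$ tends to infinity.

\subsection{Preliminaries and choice of parameters}\label{sec:parameters}

Let $j=\lfloor(\log_2k)/(2N^5)\rfloor$. For $N\leq i\leq200N$, put $\ell_i=ij$ and $h_i=(N^4+iN^2)j$. Then $N^4j\leq h_i\leq2N^4j$ and $\ell_i^2\leq h_ij$, so Lemma~\ref{lem:extremal} applies to each pair and gives
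\[
\frac{\Lambda(\ell_{200N},h_{200N})}{\Lambda(\ell_N,h_N)}\geq\Big(\frac{200}{26e}\Big)^j\geq e^j .
\]
Hence two consecutive pairs, which we call $(\ell,h)$ and $(\ell',h')$, satisfy
\begin{equation}\label{eq:jump}
\Lambda(\ell',h')\geq e^{j/(200N)}\Lambda(\ell,h),\qquad Nj\leq\ell<\ell'=\ell+j\leq200Nj,\qquad h'=h+N^2j .
\end{equation}
Let $\phi\in\cC_h$ be given by the second claim of Lemma~\ref{lem:extremal} for $(\ell,h)$, and let $y$ be an optimal $(\ell',h')$-multiplier. By \eqref{eq:jump},
\begin{equation}\label{eq:pairing}
y_j\phi_j\geq\tfrac12\,e^{j/(200N)} .
\end{equation}
Put $K=2^h$ and $n=Kk$. Since $N^4j\leq h\leq2N^4j$,
\begin{equation}\label{eq:K}
\max\big(e^{4\ell'},\,(200N)^j\big)\leq K\leq k^{1/N}.
\end{equation}
Finally, let $Q=k^{(1-3/N)/\ell'}$ and $d=\lfloor Q\ell'/e\rfloor$. We have $\log_2Q\geq N^4/200$, so $d\geq Q\ell'/3$ and
\begin{equation}\label{eq:d}
3h^2/d\leq36N^7j/Q\leq j/(400N).
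\end{equation}
Let $R$ and $R_0$ be the numbers of subsets of $\{1,\dots,d\}$ of size at most $\ell'$ and at most $j$, respectively. Then
\begin{equation}\label{eq:R}
R\leq(ed/\ell')^{\ell'}\leq k^{1-3/N}\qquad\text{and}\qquad R_0\leq(ed/j)^j\leq Q^j(200N)^j\leq k^{2/N}.
\end{equation}

\subsection{Sparse vectors act on polynomials as bounded functions do}\label{sec:sampling}

\begin{lemma}\label{lem:sampling}
Let $x_1,\dots,x_n$ be independent uniform points of $\{\pm1\}^d$. With probability tending to $1$, for every $u\in\RR^n$ with $\theta_k(u)\leq1$ there is $f\in\cF_{h'}^d$ such that
\[
\sum_{p=1}^nu_p\,\chi_S(x_p)=3\sqrt k\,\hat f(S)\qquad\text{for all }|S|\leq\ell'.
\]
\end{lemma}

\begin{proof}{Lemma~\ref{lem:sampling}}
For $P:\{\pm1\}^d\to\RR$, put $\nm{P}_{\cF}=\max\{\E[fP]:f\in\cF_{h'}^d\}$. This is a norm whose dual unit ball is $\cF_{h'}^d$. Let $\mathcal P$ be the set of functions $P$ of degree at most $\ell'$ with $\nm{P}_\cF\leq1$. It suffices to show that, with probability tending to $1$,
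\begin{equation}\label{eq:uniform}
\theta_k^*\big(P(x_1),\dots,P(x_n)\big)\leq3\sqrt k\qquad\text{for all }P\in\mathcal P .
\end{equation}
Indeed, the linear form $P\mapsto\sum_pu_pP(x_p)/(3\sqrt k)$ then has norm at most $1$ on the functions of degree at most $\ell'$, and the Hahn--Banach theorem provides $f$.

\smallskip\noindent\emph{A bound in expectation.} Let $P\in\mathcal P$ and $\mathcal E=\{|P|>1\}$. Testing against $\sign(P)$ shows that $\nm{P}_{L^1}\leq1$. We also have $\PP(\mathcal E)<2^{-h'}$. Otherwise $\sign(P)\mathbf 1_{\mathcal E}/\PP(\mathcal E)$ would belong to $\cF_{h'}^d$ and would give $\nm{P}_\cF>1$.

A function of degree at most $\ell'$ satisfies $\nm{P}_{L^2}\leq e^{\ell'}\nm{P}_{L^1}$, and $\nm{P}_{L^{2q}}\leq(2q-1)^{\ell'/2}\nm{P}_{L^2}$ for $q\geq1$ \citep[Theorems~9.21 and~9.22]{ODonnell14}. Take $q=4N^2$, so that $h'/q\leq N^2j/2$. H\"older's inequality gives
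\begin{equation}\label{eq:excess}
\E(|P|-1)_+^2\leq\nm{P}_{L^{2q}}^2\,\PP(\mathcal E)^{1-1/q}\leq(60N^2)^{200Nj}\,2^{-h-N^2j/2}\leq\frac1K ,
\end{equation}
where we used $200\log_2(60N^2)\leq N/2$ for $N\geq10^5$.

\smallskip\noindent\emph{Passing to the sample.} Write $(|z|-1)_+^2=z^2-\psi(z)$. The function $\psi$ is $2$-Lipschitz and $\psi(0)=0$. We treat the two terms separately, using $\nm{P}_{L^2}\leq e^{\ell'}$.

The vectors $\xi_p=(\chi_S(x_p))_{|S|\leq\ell'}\in\RR^R$ are independent, with $\E\,\xi_p\xi_p\trans=\mathrm{Id}$ and $\nm{\xi_p}_2^2=R$. By the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp12}, for $0<\eta\leq1$ the largest eigenvalue of $n^{-1}\sum_p\xi_p\xi_p\trans$ exceeds $1+\eta$ with probability at most $Re^{-\eta^2n/(3R)}$. Take $\eta=e^{-2\ell'}/K$. By \eqref{eq:K} and \eqref{eq:R}, $\eta^2n/R\geq k^{3/N}/K^2\geq k^{1/N}$. So with probability tending to $1$,
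\begin{equation}\label{eq:squares}
\frac1n\sum_pP(x_p)^2\leq\E P^2+\frac1K\qquad\text{for all }P\in\mathcal P .
\end{equation}
For the second term, let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Symmetrization and the contraction inequality for Lipschitz functions \citep[Lemma~6.3 and Theorem~4.12]{LT91} give
\[
\E\sup_{P\in\mathcal P}\Big|\frac1n\sum_p\psi(P(x_p))-\E\psi(P)\Big|
\leq8\,\E\sup_{P\in\mathcal P}\Big|\frac1n\sum_p\sigma_pP(x_p)\Big|
\leq8e^{\ell'}\sqrt{\frac Rn}\leq\frac{8k^{-1/(2N)}}{K}.
\]
By Markov's inequality, the supremum on the left is at most $1/K$ with probability tending to $1$. Together with \eqref{eq:excess} and \eqref{eq:squares}, this yields
\[
\sum_p(|P(x_p)|-1)_+^2\leq3n/K=3k\qquad\text{for all }P\in\mathcal P .
\]
Any $k$ of the numbers $P(x_p)$ then have Euclidean norm at most $\sqrt k+\sqrt{3k}\leq3\sqrt k$, which is \eqref{eq:uniform}.
\end{proof}

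\subsection{Proof of Proposition~\ref{prop:construction}}\label{sec:check}

\begin{proof}{Proposition~\ref{prop:construction}}
Let $x_1,\dots,x_n,x'_1,\dots,x'_n$ be independent uniform points of $\{\pm1\}^d$. Put $t_{pp'}=\inr{x_p,x'_{p'}}/d$ and $M=20e^{2h^2/d}$, and define
\[
X_{pp'}=\frac{k\,\phi(t_{pp'})}{Mn^2},\qquad
Z_{pp'}=\frac{k\,\phi_{\leq j}(t_{pp'})}{Mn^2},\qquad
Y_{pp'}=\frac1{9k}\sum_{j\leq|S|\leq\ell'}y_{|S|}\,\chi_S(x_p)\chi_S(x'_{p'}).
\]
Each $t_{pp'}$ is distributed as the average $t$ of $d$ independent uniform signs.

\smallskip\noindent\emph{The matrix $Z$ has few atoms.} The function $\phi_{\leq j}(\inr{x,x'}/d)$ has degree at most $j$ in $x\circ x'$. So $Z$ is a linear combination of the $R_0$ matrices $(\chi_S(x_p)\chi_S(x'_{p'}))_{p,p'}$ with $|S|\leq j$. Each of them splits into $K^2$ blocks of size $k\times k$, and each block is a multiple of a flat atom. By \eqref{eq:K} and \eqref{eq:R}, the number of atoms is at most $K^2R_0\leq k^{4/N}$.

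\smallskip\noindent\emph{The norm of $X$.} Let $f,g\in\cF_h^s$. Define a random map $\pi:\{\pm1\}^d\to\{\pm1\}^s$ as follows: each output coordinate is a uniformly chosen input coordinate multiplied by a uniform sign, all choices being independent. Then $\E_\pi[\chi_S(\pi x)\chi_{S'}(\pi x')]$ equals $(\inr{x,x'}/d)^{|S|}$ if $S=S'$, and $0$ otherwise. Hence
\begin{equation}\label{eq:rounding}
\E_\pi[f(\pi x)\,g(\pi x')]=\phi^{f,g}(\inr{x,x'}/d).
\end{equation}
The matrix with entries $k\,\phi^{f,g}(t_{pp'})/n^2$ is therefore $\E_\pi[uv\trans]$, where $u_p=\sqrt k\,f(\pi x_p)/n$ and $v_{p'}=\sqrt k\,g(\pi x'_{p'})/n$. Since $\nm{f}_{L^\infty}\leq K=n/k$, we have $\kappa_k(u)\leq1+n^{-1}\sum_p|f(\pi x_p)|$, and similarly for $v$.

We now average over $\pi$ and over the sample. Each $\pi x_p$ and each $\pi x'_{p'}$ is uniform. Applying \eqref{eq:rounding} and Lemma~\ref{lem:growth} to $|f|,|g|\in\cF_h^s$, we get
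\[
\E[\kappa_k(u)\kappa_k(v)]\leq3+\E\,\phi^{|f|,|g|}(t)\leq3+\E\,e^{2h|t|}\leq3+2e^{2h^2/d}\leq M/4 .
\]
As $\phi$ is a convex combination of polynomials $\phi^{f,g}$, it follows that $\E\,\Oz(X)\leq1/4$. So $\Oz(X)\leq1$ with probability at least $3/4$.

\smallskip\noindent\emph{The distance from $X$ to $Z$.} The coefficients of $\phi$ of degrees $j+1,\dots,\ell$ vanish, so Lemma~\ref{lem:growth} gives $|\phi(t)-\phi_{\leq j}(t)|\leq K|t|^\ell$. Thus $\E\nmF{X-Z}^2\leq\E\,t^{2\ell}/M^2$. The even moments of $t$ are at most those of a centered Gaussian variable of variance $1/d$. Using \eqref{eq:K} and $\ell/\ell'\geq1-1/N$, we obtain
\[
\E\,t^{2\ell}\leq(\ell/d)^\ell\leq(3/Q)^\ell\leq K\,k^{-(1-3/N)(1-1/N)}\leq k^{-1+5/N}.
\]
Since $M\geq20$, we have $\nmF{X-Z}^2\leq k^{-1+5/N}$ with probability at least $399/400$.

\smallskip\noindent\emph{The dual norm of $Y$.} The rank of $Y$ is at most $R\leq k$. With probability tending to $1$, the conclusion of Lemma~\ref{lem:sampling} holds for both samples. In that case, for all $u,v$ with $\theta_k(u)\leq1$ and $\theta_k(v)\leq1$, there are $f,g\in\cF_{h'}^d$ such that
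\[
u\trans Yv=\sum_{j\leq|S|\leq\ell'}y_{|S|}\hat f(S)\hat g(S)=\sum_{l=j}^{\ell'}y_l\,\phi^{f,g}_l\leq1 ,
\]
because $y$ is an $(\ell',h')$-multiplier. Hence $\Ok^*(Y)\leq1$.

\smallskip\noindent\emph{The inner product of $Y$ and $Z$.} For $z\in\{\pm1\}^d$ with coordinate average $\bar z$, put
\[
W(z)=\phi_{\leq j}(\bar z)\sum_{j\leq|S|\leq\ell'}y_{|S|}\chi_S(z),
\qquad\text{and let}\qquad
\overline W=\frac1{n^2}\sum_{p,p'}W(x_p\circ x'_{p'}).
\]
Then $\inr{Y,Z}=\overline W/(9M)$. The function $\phi_{\leq j}(\bar z)$ has degree $j$, and each of its Fourier coefficients of degree $j$ equals $\phi_j\,j!/d^j$. By \eqref{eq:pairing} and \eqref{eq:d},
\[
\E W=y_j\phi_j\prod_{i=0}^{j-1}\Big(1-\frac id\Big)\geq\frac12\exp\Big(\frac j{200N}-\frac{j^2}d\Big)\geq\frac12 .
\]
The $n^2$ points $x_p\circ x'_{p'}$ are uniform and pairwise independent. Since $|\phi_{\leq j}(\bar z)|\leq K$ and $|y_l|\leq1$, the variance of $\overline W$ is at most $K^2R/n^2\leq1/k$. So $\overline W\geq\E W/2$ with probability at least $1-16/k$. On this event, \eqref{eq:d} and the definition of $j$ give, for large $k$,
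\[
\inr{Y,Z}\geq\frac1{720}\exp\Big(\frac j{200N}-\frac{3h^2}d\Big)\geq\frac1{720}\,e^{j/(400N)}\geq k^{1/(800N^6)} .
\]

\smallskip\noindent The failure probabilities sum to at most $1/4+1/400+o(1)$. For large $k$, some sample therefore has all the required properties.
\end{proof}

\end{document}
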